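# Gradient Flows in Metric Spaces under the Local Angle Condition and an Osgood Convexity Defect

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove existence, uniqueness and stability of gradient flows with finite initial energy in every complete metric space satisfying Savaré's local angle condition. No curvature bound, semiconcavity of the squared distance or compactness is assumed. The lower semicontinuous functional need not be λ-convex: its tangent inequality along geodesics may fail by $(1+bG^2)\,\mathsf d\,\omega(\mathsf d)$, where $G$ is a bound for the slope and $\omega$ is a concave Osgood modulus. We also give an error estimate for the Minimizing Movement scheme. Examples show that neither the Osgood condition nor the exponent 2 can be relaxed.

Throughout, $(X,\mathsf d)$ is a complete metric space. Geodesics $\eta:[0,1]\to X$ are minimal and have constant speed $|\eta|$. For a real function $f$ we write $f'(\eta):=\limsup_{t\downarrow0}(f(\eta_t)-f(\eta_0))/t$. A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ vanishing only at $0$, and we set $\sigma(r):=r\,\omega(r)$. The modulus is *Osgood* if

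$$\int_0^1\frac{dr}{\omega(r)}=+\infty. \tag{1}$$

**Definition 1 ($(\omega,b)$-convexity)** *Let $\omega$ be a modulus and $b\ge0$. A functional $\phi:X\to(-\infty,+\infty]$ with domain $D(\phi)=\{\phi<\infty\}$ is $(\omega,b)$-convex if the following holds. Whenever $z\in D(\phi)$ is a local minimizer of $\phi+f$, with $f$ $G$-Lipschitz near $z$, and $v\in D(\phi)$, there is a geodesic $\eta$ from $z$ to $v$ with*

$$-f'(\eta)\le\phi(v)-\phi(z)+(1+bG^2)\,\sigma(\mathsf d(z,v)). \tag{2}$$

**Examples**

- λ-CONVEX FUNCTIONALS. Here any $z,v\in D(\phi)$ are joined by a geodesic satisfying
$$\phi(\eta_t)\le(1-t)\phi(z)+t\phi(v)-\tfrac\lambda2t(1-t)|\eta|^2. \tag{3}$$
Then (2) holds with $b=0$ and $\omega(r)=(1+|\lambda|)r$.
- NONLINEAR MODULI. More generally, (2) holds with $b=0$ if any $z,v\in D(\phi)$ are joined by a geodesic with
$$\liminf_{t\downarrow0}\frac{\phi(\eta_t)-\phi(z)}t\le\phi(v)-\phi(z)+\sigma(|\eta|). \tag{4}$$
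Indeed, by local minimality the left side is at least $-f'(\eta)$. This covers the log-Lipschitz energies of [3], for which $\omega(r)\sim r\log(1/r)$ up to a constant.
- NONCONVEX CONSTRAINTS. Let $\psi$ be $\Lambda$-Lipschitz and λ-convex on $X$. Let $E$ be closed, with $\mathsf d(\eta_t,E)\le ct(1-t)|\eta|^2$ for geodesics with endpoints in $E$ (compare [8]). Put $\phi=\psi$ on $E$ and $\phi=+\infty$ elsewhere. Testing minimality at almost nearest points to $\eta_t$ in $E$ gives (2) with defect $(|\lambda|/2+c(\Lambda+G))|\eta|^2$. So $\phi$ is $(\omega,1)$-convex with $\omega$ linear.

Savaré [12, Theorem 7] announced that λ-convex functionals generate contracting gradient flows under three assumptions: the local angle condition (LAC), semiconcavity of the squared distance with a uniform constant $\mathsf K$, and generic solvability of the Minimizing Movement scheme. Laschos and Mielke [7] allowed $\mathsf K$ to vary on an increasing family of subsets. Laschos [5] removed their compactness assumption and treated convexity constants depending on the energy level. In [6] he replaced semiconcavity by a splitting of the squared distance into a semiconvex and a semiconcave part. These results all require semiconvexity of $\phi$ and some second order control of the distance.

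Beyond semiconvexity, slope-dependent defects go back to the Hilbert space theory of Degiovanni, Marino and Tosques [4], on which Definition 1 is modelled. Osgood moduli were treated by Craig [3] in $\mathscr P_2(\mathbb R^d)$, assuming convexity along generalized geodesics and solvability of the scheme.

In this note we keep only (LAC) from the three assumptions of [12], and we allow both kinds of defect at once. Spaces violating (LAC), such as the branching spaces included in [6, 9, 11], are not covered.

We write $|\dot u_t|$ for the metric velocity and $|\partial\phi|(x):=\limsup_{v\to x}(\phi(x)-\phi(v))^+/\mathsf d(x,v)$ for the slope. Since contraction estimates of exponential type are not available in general, we start from curves of maximal slope [1, Chap. 1].

**Definition 2 (Gradient flow)** *A gradient flow with initial datum $u_0\in D(\phi)$ is a locally absolutely continuous curve $u:[0,\infty)\to X$ starting at $u_0$, such that $\phi\circ u$ is nonincreasing and*

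$$-\tfrac d{dt}\phi(u_t)\ge\tfrac12|\dot u_t|^2+\tfrac12|\partial\phi|^2(u_t)\quad\text{for a.e. }t>0. \tag{5}$$

The left side is at most $|\partial\phi|(u_t)|\dot u_t|$ almost everywhere, so (5) is equivalent to

$$-\tfrac d{dt}\phi(u_t)=|\dot u_t|^2=|\partial\phi|^2(u_t)\quad\text{for a.e. }t>0. \tag{6}$$

The next scheme is a variant of the Ekeland relaxation introduced by Muratori and Savaré [10]. Exact minimizers, when they exist, are admissible steps.

**Definition 3 (Relaxed Minimizing Movements)** *A discrete solution with step $\tau>0$ is a sequence $(U^n)$ with $U^0=u_0$ such that, setting $\ell_n:=\mathsf d(U^{n-1},U^n)$,*

$$\phi(U^n)+\frac{\ell_n^2}{2\tau}\le\phi(U^{n-1}),\qquad U^n\text{ minimizes }\ \phi+\frac1{2\tau}\mathsf d^2(U^{n-1},\cdot)+\tau\,\mathsf d(U^n,\cdot). \tag{7}$$

*We put $\overline U_\tau(t):=U^n$ for $t\in((n-1)\tau,n\tau]$.*

**Definition 4 (Local angle condition [12])** *For geodesics $\eta,\zeta$ with a common initial point let*

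$$\langle\eta,\zeta\rangle:=\liminf_{s,t\downarrow0}\frac{t^2|\eta|^2+s^2|\zeta|^2-\mathsf d^2(\eta_t,\zeta_s)}{2st}. \tag{8}$$

*For nonconstant geodesics this is $|\eta||\zeta|$ times the cosine of their upper angle. The space $X$ satisfies (LAC) if any three geodesics $\eta^0,\eta^1,\eta^2$ with a common initial point obey*

$$\sum_{i,j=0}^2w_iw_j\langle\eta^i,\eta^j\rangle\ge0\qquad\forall\,w_0,w_1,w_2\ge0. \tag{9}$$

**Examples** (from the list in [12])

- Hilbert spaces, Riemannian manifolds, and Alexandrov spaces with curvature bounded below satisfy (LAC).
- Products, $L^2$ spaces and Wasserstein spaces inherit it. In particular it holds in $\mathscr P_2(\mathbb H^2)$, where the splitting along geodesics fails [6, Proposition 8.1].

## Main results

For an Osgood modulus let $\Phi_a(r)$ be the value at time $a$ of the solution of $y'=\omega(y)$, $y(0)=r$. It is nondecreasing in $a$ and $r$, and $\Phi_a(r)\to\Phi_a(0)=0$ as $r\downarrow0$.

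**Theorem 5 (Generation of gradient flows)** *Let $X$ be complete and satisfy (LAC). Let $\phi$ be proper, l.s.c. and $(\omega,b)$-convex, with $\omega$ Osgood.*

**Well-posedness.** *Every $u_0\in D(\phi)$ is the initial datum of exactly one gradient flow $u_t=S_t[u_0]$. The maps $S_t$ form a semigroup, and any two flows $u,w$ satisfy*

$$\mathsf d(u_t,w_t)\le\Phi_{a(t)}\big(\mathsf d(u_0,w_0)\big),\qquad a(t):=2t+25b\big(\phi(u_0)-\phi(u_t)+\phi(w_0)-\phi(w_t)\big). \tag{10}$$

**Variational inequality.** *For a.e. $t>0$ and all $v\in D(\phi)$, with $\frac{d^+}{dt}$ the upper right derivative,*

$$\frac{d^+}{dt}\frac12\mathsf d^2(u_t,v)\le\phi(v)-\phi(u_t)+\big(1+25b|\partial\phi|^2(u_t)\big)\,\sigma(\mathsf d(u_t,v)). \tag{11}$$

**Uniform error estimate.** *Given $u_0\in D(\phi)$ and $T>0$, there are $C,\tau_0>0$, depending on $\phi,\omega,b,u_0,T$, such that for $\tau<\tau_0$ discrete solutions exist and all of them satisfy*

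$$\sup_{t\in[0,T]}\mathsf d\big(u_t,\overline U_\tau(t)\big)\le3\,\Phi_C\big(C\,\omega(\tau)^{1/3}\big). \tag{12}$$

**Energy identity.** *For every $t\ge0$,*

$$\phi(u_0)-\phi(u_t)=\int_0^t|\dot u_r|^2\,dr=\int_0^t|\partial\phi|^2(u_r)\,dr. \tag{13}$$

**Regularizing effect.** *If $b=0$, then $S$ extends to a continuous semigroup on $\overline{D(\phi)}$, and for all $t>0$ and $v\in D(\phi)$*

$$\phi(u_t)\le\phi(v)+\frac{\mathsf d^2(u_0,v)}{2t}+\frac1t\int_0^t\sigma(\mathsf d(u_r,v))\,dr. \tag{14}$$

**The λ-convex case.** Here semiconcavity, solvability and separability can all be deleted from the generation theorem of [12].

**Corollary 6** *Let $X$ be complete and satisfy (LAC), and let $\phi$ be proper, l.s.c. and λ-convex. For every $u_0\in\overline{D(\phi)}$ the curve $u_t=S_t[u_0]$ is locally absolutely continuous on $(0,\infty)$ and satisfies*

$$\frac d{dt}\frac12\mathsf d^2(u_t,v)+\frac\lambda2\mathsf d^2(u_t,v)\le\phi(v)-\phi(u_t)\quad\text{for a.e. }t>0,\ \forall\,v\in D(\phi). \tag{15}$$

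By [10, Theorem 3.5 and Section 5], the existence of solutions of (15) already implies their uniqueness and λ-contraction, the regularizing and asymptotic estimates, the pointwise energy identity, and an error of order $\tau^{1/2}$ for data of finite slope. For data of finite energy (12) gives the order $\tau^{1/3}$, against $\tau^{1/4}$ in [12], though with a less explicit constant. We do not claim that this rate is optimal.

**Sharpness of the convexity assumption.**

**Theorem 7** *(a) Let $\omega$ be a modulus which is not Osgood. Then some $(\omega,0)$-convex $C^1$ function on $\mathbb R$ has two gradient flows with the same initial datum. Moreover, some proper, l.s.c., $(\omega,0)$-convex functional on a separable Hilbert space has a point of finite slope from which no gradient flow starts, even for a short time.*

*(b) If $G^2$ is replaced in (2) by $G^p$ with $p>2$, uniqueness fails for $X=\mathbb R$, $b=1$ and a linear modulus.*

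For vector fields which need not be gradients, nonexistence without the Osgood condition is due to Shkarin [13].

## Proofs

The hypotheses of Theorem 5 are in force until the proof of Theorem 7. The main step is Lemma 8, which is the only place where (LAC) is used. It replaces the semiconcavity estimate of [7, 12] by an auxiliary minimization.

**Preliminaries.** By concavity $\omega$ is nondecreasing, $\omega(Mr)\le M\omega(r)$ for $M\ge1$, and $\omega(r)\ge\omega(1)r$ on $[0,1]$.

If $|\partial\phi|(x)\le g<\infty$, then $x$ locally minimizes $\phi+G\,\mathsf d(x,\cdot)$ for each $G>g$. Hence (2) gives

$$\phi(v)\ge\phi(x)-g\,\mathsf d(x,v)-(1+bg^2)\,\sigma(\mathsf d(x,v))\qquad\forall\,v\in X. \tag{16}$$

For a geodesic $\zeta$, a point $p$ and $s\in(0,1)$, the triangle inequality gives $\mathsf d^2(p,\zeta_1)\le\mathsf d^2(p,\zeta_s)/s+(1-s)|\zeta|^2$, that is,

$$\mathsf d^2(p,\zeta_1)-\mathsf d^2(\zeta_0,\zeta_1)\le\tfrac1s\big(\mathsf d^2(p,\zeta_s)-\mathsf d^2(\zeta_0,\zeta_s)\big). \tag{17}$$

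Take $p=\eta_t$, where $\eta_0=\zeta_0$, and let $t\downarrow0$ and then $s\downarrow0$. We obtain the usual first variation inequality

$$\big(\mathsf d^2(\cdot,\zeta_1)\big)'(\eta)\le-2\langle\zeta,\eta\rangle. \tag{18}$$

We use two classical facts.

- *Ekeland's principle.* If $F$ is l.s.c. and bounded below on a complete space, $F(x)<\infty$ and $\kappa>0$, then some $z$ with $F(z)+\kappa\,\mathsf d(x,z)\le F(x)$ minimizes $F+\kappa\,\mathsf d(z,\cdot)$.
- *Bihari's inequality* [2]. If $Y\ge0$ is continuous, $m\ge0$ is integrable and $Y(t)\le r+\int_0^tm\,\omega(Y)$, then $Y(t)\le\Phi_{\int_0^tm}(r)$.

**Lemma 8 (Three-point inequality)** *Let $x,y,v\in D(\phi)$, $\Delta:=\mathsf d(y,v)>0$, $\delta\in(0,\frac12]$, $g>0$ and $k:=1+25bg^2$. Set*

$$N(z):=\big((1-\delta)\mathsf d^2(z,y)+\delta\,\mathsf d^2(z,v)-\delta(1-2\delta)\Delta^2\big)^{1/2},\qquad L:=N(x).$$

*If $\phi\ge\phi(x)-g\,\mathsf d(x,\cdot)$ on the closed ball $\overline B(x,L)$, then*

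$$\phi(x)-(1-\delta)\phi(y)-\delta\phi(v)\le gL+k\big[(1-\delta)\,\sigma(\mathsf d(x,y)+L)+\delta\,\sigma(\mathsf d(x,v)+L)\big]. \tag{19}$$

*Proof.* Put $s=\mathsf d(z,y)$. Since $\mathsf d(z,v)\ge|\Delta-s|$, the radicand is at least $(s-\delta\Delta)^2+(\delta\Delta)^2$. Hence $N\ge\delta\Delta$ and

$$(1-\delta)\mathsf d(z,y)+\delta\,\mathsf d(z,v)\le s+\delta\Delta\le\sqrt5\,N(z).$$

Factoring $N^2(z)-N^2(z')$ now shows that $N$ is $\sqrt5$-Lipschitz.

Let $0<\kappa<\frac12\min(g,\delta\Delta)$ and $r_\kappa:=(\mathsf d^2(x,\cdot)+\kappa^2)^{1/2}$. Apply Ekeland's principle on $\overline B(x,L)$, starting from $x$, to

$$F:=\phi+2g\,r_\kappa+gN.$$

Let $z$ be the resulting point, $r:=\mathsf d(x,z)$ and $h:=\phi(x)-\phi(z)$. We have $h\le gr$, and $F(z)\le F(x)$ gives $2gr+gN(z)\le h+gL+2g\kappa$. Therefore

$$r\le L+2\kappa-N(z)<L,\qquad h+gN(z)\le gL+2g\kappa. \tag{20}$$

So $z$ is a local minimizer in $X$ of $\phi+f$, where $f:=2g\,r_\kappa+gN+\kappa\,\mathsf d(z,\cdot)$ is $5g$-Lipschitz.

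Let $\eta^0,\eta^1,\eta^2$ be geodesics from $z$ to $x,y,v$ given by Definition 1. Put $w_0:=N(z)/r_\kappa(z)$, $w_1:=1-\delta$ and $w_2:=\delta$. By (18),

$$-f'(\eta^j)\ge\frac g{N(z)}\Big(2w_0\langle\eta^0,\eta^j\rangle+\sum_{i=1}^2w_i\langle\eta^i,\eta^j\rangle\Big)-\kappa|\eta^j|.$$

Multiply by $w_j$ and sum over $j=1,2$. By (9) and $w_0|\eta^0|\le N(z)$,

$$-\sum_{j=1}^2w_jf'(\eta^j)\ge\frac g{N(z)}\Big(\sum_{i,j=0}^2w_iw_j\langle\eta^i,\eta^j\rangle-w_0^2|\eta^0|^2\Big)-O(\kappa)\ge-gN(z)-O(\kappa).$$

By (2), the left side is at most $w_1\phi(y)+w_2\phi(v)-\phi(x)+h+k\sum_{j=1}^2w_j\sigma(|\eta^j|)$. Use (20), together with $|\eta^1|\le\mathsf d(x,y)+L$ and $|\eta^2|\le\mathsf d(x,v)+L$, and let $\kappa\downarrow0$. ∎

**Lemma 9 (One step)** *Let $x,y\in D(\phi)$, $\ell:=\mathsf d(x,y)$, $\tau,g,\rho>0$, $R\ge\ell+2\rho$ and $k:=1+25bg^2$. Suppose that*

$$\phi\ge\phi(x)-g\,\mathsf d(x,\cdot)\quad\text{on }\overline B(x,R), \tag{21}$$

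$$\tau^2g^2+\ell^2-2\tau\big(\phi(x)-\phi(y)\big)+2\tau k\,\sigma(2R)\le\rho^2. \tag{22}$$

*Then for every $v\in D(\phi)$, with $\Delta:=\mathsf d(y,v)$,*

$$\Delta^2-\mathsf d^2(x,v)\le2\tau\big[\phi(v)-\phi(y)+k\,\sigma(\Delta+2R)\big]+3\rho(\Delta+\rho). \tag{23}$$

*Proof.* We may assume $\Delta>0$. Take $\delta:=\rho/(\Delta+2\rho)$ in Lemma 8, so that $\delta\Delta\le\rho$. Since $\mathsf d(x,v)\le\Delta+\ell$, we have $L^2\le\ell^2+2\delta\Delta\ell+2\delta^2\Delta^2\le R^2$. Thus the lemma applies and gives

$$\phi(x)-\phi(y)+\delta\big(\phi(y)-\phi(v)\big)\le gL+k\,\sigma(2R)+\delta k\,\sigma(\Delta+2R).$$

Multiply by $2\tau$ and use

$$2\tau gL\le\tau^2g^2+L^2\le\tau^2g^2+\ell^2+\delta\big(\mathsf d^2(x,v)-\Delta^2\big)+2\delta^2\Delta^2.$$

After applying (22) and dividing by $\delta$, we obtain (23) with last term $\rho^2/\delta+2\delta\Delta^2$. This is at most $3\rho\Delta+2\rho^2$. ∎

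**Variational inequality, uniqueness and stability.** Let $u$ be a gradient flow, let $t$ be a time at which (6) holds, and put $g_0:=|\dot u_t|$. Fix $\theta>0$ and $g>g_0$ with $g^2<g_0^2+\theta^2$. We apply Lemma 9 with

$$x=u_t,\qquad y=u_{t+\tau},\qquad\rho=\theta\tau,\qquad R=\ell+2\rho=O(\tau).$$

For small $\tau$, (21) holds by the definition of the slope. The left side of (22) is $(g^2-g_0^2)\tau^2+o(\tau^2)$, so (22) holds too. Divide (23) by $2\tau$ and let $\tau\downarrow0$, then $\theta\downarrow0$. This proves (11).

Call a locally absolutely continuous $u:[0,\infty)\to X$ an *EVI curve with weight* $k\in L^1_{\rm loc}([0,\infty))$, $k\ge0$, if $\phi\circ u$ is locally bounded and

$$\tfrac12\mathsf d^2(u_t,v)-\tfrac12\mathsf d^2(u_s,v)\le\int_s^t\big[\phi(v)-\phi(u_r)+k(r)\,\sigma(\mathsf d(u_r,v))\big]dr \tag{24}$$

for all $s<t$ and $v\in D(\phi)$. By (11), a gradient flow is an EVI curve with weight $1+25b|\dot u|^2$. By (6) and monotonicity, $\int_0^t|\dot u|^2\le\phi(u_0)-\phi(u_t)$.

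Let $u,w$ be EVI curves with weights $k,\tilde k$, and let $Y(t):=\mathsf d(u_t,w_t)$. By [1, Lemma 4.3.4], for a.e. $t$,

$$(Y^2)'(t)\le\limsup_{h\downarrow0}\frac{Y^2(t)-\mathsf d^2(u_{t-h},w_t)}h+\limsup_{h\downarrow0}\frac{\mathsf d^2(u_t,w_{t+h})-Y^2(t)}h.$$

At common Lebesgue points of $\phi\circ u,\phi\circ w,k,\tilde k$, we bound both terms by (24), and the energies cancel. Hence $Y'\le(k+\tilde k)\omega(Y)$ almost everywhere. Bihari's inequality shows that an EVI curve is determined by its initial datum. It also gives (10).

**Discrete estimates.** Fix $u_0\in D(\phi)$. Ekeland's principle with a large $\kappa$, on a small ball around $u_0$ where $\phi$ is bounded below, produces an interior point of finite slope. Then (16) gives $\phi\ge-A(1+\mathsf d^2(u_0,\cdot))$ for some $A>0$. For $\tau\le1/(16A)$, Ekeland's principle therefore solves (7) at every step.

Fix $T$ and consider indices with $n\tau\le T+1$. Below, $C$ denotes constants depending only on $\phi,\omega,b,u_0,T$, and $\tau$ is small in terms of the same data.

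Put $d_n:=\mathsf d(u_0,U^n)$ and $Q_n:=\sum_{j\le n}\ell_j^2/\tau$. Then

$$Q_n\le2\phi(u_0)+2A(1+d_n^2),\qquad d_n^2\le2\sum_{j\le n}d_j\ell_j\le\frac{Q_n}{4A}+4A\tau\sum_{j\le n}d_j^2.$$

The discrete Gronwall lemma bounds $d_n$, hence also $Q_n$ and $|\phi(U^n)|$. With $G_n:=\ell_n/\tau+2\tau$ and $H_n:=1+G_n$ we obtain

$$d_n+|\phi(U^n)|\le C,\qquad\sum_n\tau H_n^2\le C. \tag{25}$$

The function added to $\phi$ in (7) is $G_n$-Lipschitz near $U^n$. Thus (16) holds at $x=U^n$ with $g=G_n$. Moreover, (2) with $v=U^{n-1}$ gives

$$\phi(U^{n-1})-\phi(U^n)\ge\ell_n\big(\ell_n/\tau-\tau-(1+bG_n^2)\,\omega(\ell_n)\big). \tag{26}$$

Set $\varepsilon:=\omega(\tau)^{1/3}$, and note that $\tau\le C\varepsilon^3$.

**Lemma 10** *There are $k_n,\rho_n\ge0$ with $\sum\tau k_n\le C$ and $\sum\rho_n\le C\varepsilon$ such that, for all $v\in D(\phi)$ and with $\Delta:=\mathsf d(U^n,v)$,*

$$\Delta^2-\mathsf d^2(U^{n-1},v)\le2\tau\big[\phi(v)-\phi(U^n)+k_n\,\sigma(\Delta+\varepsilon)\big]+3\rho_n(\Delta+\varepsilon). \tag{27}$$

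*Proof.* Call $n$ *regular* if $n\ge2$ and $H_{n-1}\le1/\varepsilon$.

*Irregular steps.* The left side of (27) is at most $2\tau G_n\Delta$. So (16) at $U^n$ gives (27) with $k_n:=1+bG_n^2$ and $\rho_n:=2\tau G_n$. By (25), these steps occupy a total time at most $\tau+C\varepsilon^2\le C\varepsilon^2$. By Cauchy–Schwarz they contribute at most $C\varepsilon$ to $\sum\rho_n$.

*Regular steps.* Write $H:=H_{n-1}$ and $e_n:=H^3\omega(\tau)$. Then $\tau\le Ce_n$, $e_n\le\varepsilon H$ and $e_n\le\varepsilon^2H^2$.

Combine (7), (16) at $U^{n-1}$, and $\omega(\ell_n)\le(1+\ell_n/\tau)\omega(\tau)$. This gives $\ell_n/\tau\le2G_{n-1}+C\varepsilon(1+\ell_n/\tau)$, so $\ell_n\le3\tau H$ and $G_n\le4H$. Set

$$R:=8\tau H,\qquad g:=G_{n-1}+(1+bG_{n-1}^2)\,\omega(R)\le G_{n-1}+Ce_n.$$

By (16), condition (21) holds at $x=U^{n-1}$. By (26),

$$\phi(U^{n-1})-\phi(U^n)\ge\ell_n(\ell_n/\tau-Ce_n).$$

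Comparing this with (21) yields $\ell_n/\tau\le g+Ce_n$, hence

$$G_n\le G_{n-1}+Ce_n. \tag{28}$$

Let $k_n:=1+25bg^2\le CH^2$, so that $k_n\sigma(2R)\le C\tau He_n$. For a suitable constant $C_1>0$, condition (22) then holds for $y=U^n$ with $\rho=\rho_n$, where

$$\rho_n^2:=(\tau^2g^2-\ell_n^2)^++C_1\tau^2He_n\le C\tau^2H\big((H_{n-1}-H_n)^++e_n\big). \tag{29}$$

The definition also gives $\rho_n^2\le(1+C\varepsilon)\tau^2H^2\le4\tau^2H^2$, so $R\ge\ell_n+2\rho_n$. By (25), $\rho_n\le2R\le C\sqrt\tau\le\varepsilon$. Lemma 9 now gives (27). Also $\sum\tau k_n\le C$ by (25).

*Summation.* Let $\hat H_n:=\min(H_n,1/\varepsilon)$. This sequence does not increase at an irregular step $n\ge2$. By (28), it increases by at most $Ce_n$ at a regular step. At a regular step we also have $(H_{n-1}-H_n)^+=(\hat H_{n-1}-\hat H_n)^+$. Summing over regular steps,

$$\sum\tau\big((H_{n-1}-H_n)^++e_n\big)\le\frac\tau\varepsilon+C\sum\tau e_n\le C\varepsilon^2.$$

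By (29), (25) and Cauchy–Schwarz, the regular steps contribute at most $C\varepsilon$ to $\sum\rho_n$. ∎

**Convergence of the scheme.** We use the interpolation technique of [1, Chap. 4]. Let $(\tilde U^m)$ be a second discrete solution from $u_0$, with step $\tilde\tau\le\tau$. Lemma 10 holds for it with the same $\varepsilon$, and all steps of both solutions have length at most $\varepsilon$.

For $t=(n-1+\theta)\tau$ with $\theta\in[0,1]$, let $\mu_t$ give mass $1-\theta$ to $U^{n-1}$ and mass $\theta$ to $U^n$. Define $\tilde\mu_t$ likewise, and put

$$Y(t)^2:=\varepsilon^2+\iint\mathsf d^2\,d\mu_t\,d\tilde\mu_t.$$

The four distances in this integral differ by at most $2\varepsilon$, so each is at most $3Y(t)$. Differentiate $Y^2$ and apply (27) to each solution, using the two current points of the other as test points. Since $\sigma(4Y)\le16Y\omega(Y)$ and $Y\ge\varepsilon$, we get

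$$Y'\le\frac q\varepsilon+16(k_n+\tilde k_m)\,\omega(Y)+6\Big(\frac{\rho_n}\tau+\frac{\tilde\rho_m}{\tilde\tau}\Big),$$

where $q(t):=\phi(U^{n-1})-\phi(U^n)+\phi(\tilde U^{m-1})-\phi(\tilde U^m)\ge0$.

By (25), $\int_0^Tq\le C\tau\le C\varepsilon^2$. Since $Y(0)=\varepsilon$, Bihari's inequality gives $Y\le\Phi_C(C\varepsilon)$ on $[0,T]$. By completeness, $\overline U_\tau$ converges locally uniformly to a curve $u$, and (12) holds for this curve.

**The limit is a gradient flow.** By lower semicontinuity, $\phi(u_t)\le\phi(u_0)$, and $\phi\circ u$ is locally bounded below. The discrete velocities are bounded in $L^2(0,T)$, so $u$ is locally absolutely continuous.

The step functions with values $k_n$ are bounded in $L^1(0,T)$. Along a subsequence they converge weakly to a finite measure $\nu$ on $[0,T]$. Summing (27) and using Fatou's lemma gives (24) for $0<s<t<T$, with $k(r)\,dr$ replaced by $\nu$ on $[s,t]$. The function $\mathsf d^2(u_t,v)$ is absolutely continuous. We may therefore differentiate almost everywhere and integrate again, which replaces $\nu$ by its absolutely continuous part. Thus $u$ is an EVI curve.

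For $s>0$, uniqueness of EVI curves shows that $u_{s+\cdot}$ is the limit of the scheme started at $u_s$. Hence $\phi\circ u$ is nonincreasing, and the semigroup property holds.

Let $t$ be a Lebesgue point of $k$ at which $|\dot u_t|$ and $\frac d{dt}\phi(u_t)$ exist. Use (24) on $[t,t+h]$ and let $h\downarrow0$. For arbitrary $v\in D(\phi)$ we obtain

$$\phi(u_t)-\phi(v)\le|\dot u_t|\,\mathsf d(u_t,v)+k(t)\,\sigma(\mathsf d(u_t,v)),$$

so $|\partial\phi|(u_t)\le|\dot u_t|$. For $v=u_t$ we obtain

$$\tfrac12|\dot u_t|^2h^2\le-\tfrac12h^2\tfrac d{dt}\phi(u_t)+o(h^2).$$

These two inequalities imply (5).

**Energy identity.** By (6) it suffices to show that $\phi\circ u$ is locally absolutely continuous. Reparametrize $u|_{[0,T]}$ by $a=t+\int_0^t|\dot u|$. This change of variable and its inverse are absolutely continuous. In the new variable:

- $u$ is 1-Lipschitz;
- $\psi:=\phi\circ u$ is nonincreasing and l.s.c., hence right continuous;
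- $H:=1+|\partial\phi|\circ u$ is integrable, because $\int H\,da=\int_0^T(1+|\dot u|)^2dt$.

Let $B_h:=\{H>1/\omega(h)\}$. We claim that $\liminf_{h\downarrow0}|B_h|/h=0$. Otherwise, for some $c>0$ and all small $h$, the decreasing rearrangement of $H$ satisfies $H^*(ch)\ge1/\omega(h)$. By (1) this contradicts integrability.

Take $h\le1$ with $|B_h|<h/2$. If $a\notin B_h$ and $0<a'-a\le h$, then (16) gives

$$0\le\psi(a)-\psi(a')\le\frac{2+b}{\omega(h)}(a'-a)\le\frac Ch(a'-a).$$

Any two points outside $B_h$ are joined by a monotone chain outside $B_h$ with gaps at most $h$. So $\psi$ is $C/h$-Lipschitz outside $B_h$. An extension with the same constant has derivative $\psi'$ almost everywhere outside $B_h$. Therefore

$$\psi(a)-\psi(a')\le\int_a^{a'}|\psi'|+C\,\frac{|B_h|}h\qquad\text{for }a<a'\text{ outside }B_h.$$

Let $h\downarrow0$ along a sequence with $|B_h|/h\to0$. We get $\psi(a)-\psi(a')\le\int_a^{a'}|\psi'|$ whenever $H(a)$ and $H(a')$ are finite. By right continuity this holds for all $a<a'$ below the right endpoint. Since $T$ is arbitrary, (13) follows.

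**Regularizing effect.** If $b=0$, then (10) extends $S$ to a continuous semigroup on $\overline{D(\phi)}$. For $u_0\in D(\phi)$, inequality (14) follows from (24) with $k=1$ and the monotonicity of $\phi\circ u$. It passes to $\overline{D(\phi)}$ by lower semicontinuity. The proof of Theorem 5 is complete. ∎

**Remark 11** Suppose that (2) is known only for $z,v\in\{\phi<c\}$. Then the first four assertions of Theorem 5 hold for initial data and test points in this sublevel. Indeed, (16) is trivial when $\phi(x)<c\le\phi(v)$, and all flows and discrete solutions stay in the sublevel. The only other point at which (2) is used is the point $z$ of Lemma 8. It satisfies $\phi(z)\le\phi(x)+gL$, and $gL\le gR$ tends to $0$ with $\tau$ in both applications of Lemma 9 (in Lemma 10, $gR\le C\varepsilon$). So $\omega$ and $b$ may depend on the energy level, as λ does in [5].

**Proof of Corollary 6.** Theorem 5 applies with $b=0$. By (14) and the semigroup property, we may assume $u_0\in D(\phi)$. Let $t$ be a time at which (11) holds, and let $\eta$ be a geodesic from $u_t$ to $v$ satisfying (3). Combine (17) for $\zeta=\eta$ with (11) for the test point $\eta_s$:

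$$\frac{d^+}{dt}\frac12\mathsf d^2(u_t,v)\le\frac{\phi(\eta_s)-\phi(u_t)+\sigma(s|\eta|)}s\le\phi(v)-\phi(u_t)-\frac\lambda2(1-s)|\eta|^2+|\eta|\,\omega(s|\eta|).$$

Letting $s\downarrow0$ gives (15). ∎

**Proof of Theorem 7.** *(a)* Let $\Omega(r):=\int_0^r\omega$. In a Hilbert space, the gradient $\omega(|x|)x/|x|$ of $\Omega(|x|)$ has modulus of continuity $3\omega$. To see this, let $|x|\ge|y|$ and put $P(r):=\omega(r)/r$, which is nonincreasing. Then

$$P(|x|)\,|x-y|\le2\omega(|x-y|),\qquad\big(P(|y|)-P(|x|)\big)|y|\le\omega(|x-y|).$$

So $-\frac13\Omega(|x|)$ satisfies (4) on $\mathbb R$. It has two gradient flows from $0$: the constant one, and the one given by $\int_0^{u_t}dr/\omega=t/3$.

For nonexistence we work in $\mathbb R\times\ell^2$, with the closed convex set

$$E:=\{(s,x):|x|\le1,\ x_j\ge0\ \ \forall j\}.$$

Put $s_j:=2^{-j}$ and define $\delta_j>0$ by $\int_0^{\delta_j}dr/\omega=s_j/4$. Choose smooth functions $\chi_j,\pi_j,\theta_j\ge0$ on $\mathbb R$, bounded in $C^2$, which are positive exactly on $(-\infty,s_j)$, $(s_j,2s_j)$ and $(-\infty,\delta_j^2)$ respectively. Set

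$$\beta_j(s,q):=c_j\big(\chi_j(s)-\pi_j(s)\theta_j(q)\big),\qquad\Psi(s,x):=-s-\Omega(|x|)+\sum_jx_j\,\beta_j(s,|x|^2),$$

where $c_j>0$ are so small that $\sum_j\|\beta_j\|_{C^2}\le\frac14\min(1,\omega(1))$. Let $\phi=\Psi$ on $E$ and $\phi=+\infty$ elsewhere.

The last term of $\Psi$ has a bounded Lipschitz gradient on $E$. Thus $\nabla\Psi$ has modulus of continuity $C\omega$ on $E$, and $\phi/C$ satisfies (4). The slope at the origin is finite. Since the factor $C$ only rescales time, it suffices to show that $\phi$ has no gradient flow from the origin.

Suppose that $(s(t),x(t))$ is such a flow, on an interval so short that $|x|<1$. The slope of $\phi$ is the norm of the projection of $-\nabla\Psi$ on the tangent cone of $E$, and (6) forces the velocity to equal this projection. Hence, almost everywhere, $\frac12\le s'\le2$ and

$$x_j'=a\,x_j-\beta_j\ \text{ if }x_j>0,\qquad x_j'=(-\beta_j)^+\ \text{ if }x_j=0.$$

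Here $a:=P(|x|)-2\sum_ix_i\partial_q\beta_i$ lies between $\frac12P(|x|)$ and $\frac32P(|x|)$ when $x\ne0$.

While $s<s_j$ we have $\beta_j=c_j\chi_j(s)>0$, and $a\,x_j\le\frac32\omega(x_j)$ if $x_j>0$. So $x_j$ cannot leave $0$, and $x_j=0$ as long as $s\le s_j$. Consequently $x_j\beta_j\le0$ at all times, and $|x|'\ge\frac12\omega(|x|)$ wherever $x\ne0$.

The curve $x$ cannot vanish on an initial interval, since for large $j$ we would then have $x_j'>0$ while $s\in(s_j,2s_j)$. Therefore $x(t)\ne0$ for all $t>0$, and

$$\int_0^{|x(t)|}\frac{dr}{\omega(r)}\ge\frac t2\ge\frac{s(t)}4.$$

Once $s\ge s_j$, we thus have $|x|\ge\delta_j$. Then $\beta_j=0$ and $x_j'=a\,x_j$ with $a$ bounded. Since $x_j=0$ when $s=s_j$, we conclude that $x_j\equiv0$. This holds for every $j$, a contradiction.

*(b)* Let $\alpha:=(p-2)/(p-1)\in(0,1)$ and $\phi(x):=-|x|^\alpha$. The origin never locally minimizes $\phi+f$ with $f$ Lipschitz. At a local minimizer $z\ne0$ we have $G\ge|\phi'(z)|$ and $-f'(\eta)\le\phi'(z)(v-z)$. Moreover,

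$$\phi'(z)(v-z)-\phi(v)+\phi(z)\le2|z|^{\alpha-2}|v-z|^2=2\alpha^{-p}|\phi'(z)|^p\,|v-z|^2.$$

By scaling it suffices to check the inequality at $z=1$. There the left side is nonpositive for $v\ge0$ and at most $1+2|v|$ for $v<0$. So the modified condition (2) holds with $b=1$ and $\omega(r)=2\alpha^{-p}r$. Both curves $\pm(\alpha(2-\alpha)t)^{1/(2-\alpha)}$ are gradient flows from $0$. ∎
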